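# GRADIENT BOUNDS AND $C^1$ CONVERGENCE AWAY FROM EDGES FOR THE LAGGED DIFFUSIVITY ITERATION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lagged diffusivity iteration minimizes a smoothed total variation functional by solving a sequence of linear diffusion problems. These problems stay uniformly elliptic only where the gradients of the iterates stay bounded. This paper determines where that happens for the undiscretized iteration in two dimensions. For bounded data, any positive regularization and smoothing parameters, and any initial guess in $W^{1,1}\cap W^{2,q}_{\rm loc}$ with $q>2$, the gradients converge locally uniformly off the singular set of the minimizer, and they blow up near every point of that set. For Lipschitz data on a rectangle and an initial guess in $W^{2,q}$, the convergence is linear in $W^{1,\infty}$, with an explicit bound on the asymptotic factor. The proof rests on a monotonicity formula for the Dirichlet energy of the logarithm of the diffusivity.

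**Key Words.** denoising, total variation, lagged diffusivity, Kačanov iteration, partial regularity.

**AMS subject classification.** 65K10, 35B65, 49N60

## 1. Introduction.

Let $z$ be a noisy image on a region $\Omega\subset\mathbb R^2$. Total variation denoising [17], in its smoothed and penalized form, replaces $z$ by the minimizer $u^*$ of

$$f(u)=\tfrac12\|u-z\|_{L^2(\Omega)}^2+\alpha J(u),\qquad J(u)=\int_\Omega\sqrt{|\nabla u|^2+\beta^2},\tag{1.1}$$

where $\alpha,\beta>0$. The minimizer has bounded variation and may jump. We define its *edge set* $\Sigma$ to be the complement in $\Omega$ of the largest open set on which $u^*$ is locally Lipschitz.

A standard way to compute $u^*$ is the lagged diffusivity iteration of Vogel and Oman [19],

$$u_{\nu+1}-\alpha\nabla\cdot\Big(\frac{\nabla u_{\nu+1}}{s_\nu}\Big)=z,\qquad s_\nu=\sqrt{|\nabla u_\nu|^2+\beta^2},\tag{1.2}$$

with natural boundary conditions. Dobson and Vogel [10] proved that it converges globally on a fixed finite element space, and that it is a contraction there when $\alpha$ is very small or very large. Their constants degenerate as the mesh is refined. They closed by naming the obstacle to carrying these estimates over to function spaces: one must control $s_\nu$ in $L^\infty$. They noted that this can be done in one dimension.

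Later work has gone around this obstacle. Chan and Mulet [7] proved linear convergence in finite dimensions. Chambolle and Lions [6] worked in function spaces with a truncated diffusivity. Iteration (1.2) is also an instance of Kačanov's method. For diffusivities bounded above and below, Diening, Fornasier, Tomasi, and Wank [9] and Heid and Süli [12] showed that this method contracts the energy error. The refined factor in [12] involves pointwise values of the gradient error, and its asymptotic form is obtained there only in finite dimensions.

Uniform regularity of iterates is known for some other schemes. These include Koshelev's iteration, which inverts a fixed operator [15, 14], and a frozen-diffusion iteration for mean curvature flow, where the maximum principle bounds the gradient [20]. We know of no pointwise gradient bound for (1.2) in more than one dimension that is uniform in $\nu$, even for smooth data.

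The difficulty is that (1.2) does not smooth: $\nabla u_{\nu+1}$ is in general no more regular than $\nabla u_\nu$. Schauder estimates deteriorate at every step, and convergence in energy leaves room for spikes that grow taller and thinner as $\nu$ increases.

The purpose of this paper is to show that in the plane such spikes cannot persist away from the edges. Let $z$ be bounded, and let $u_0\in W^{1,1}\cap W^{2,q}_{\rm loc}$ for some $q>2$. A constant $u_0$ is allowed, and nothing is assumed small. Theorem 5.1 states that, for all $\alpha,\beta>0$,

$$\begin{aligned}&\nabla u_\nu\to\nabla u^*\quad\text{uniformly on compact subsets of }\Omega\setminus\Sigma,\\ &\|\nabla u_\nu\|_{L^\infty(B)}\to\infty\quad\text{for every open disc }B\subset\Omega\text{ that meets }\Sigma.\end{aligned}\tag{1.3}$$

Thus the diffusivities $1/s_\nu$ degenerate exactly at the edges of the minimizer. If $\Omega$ is a rectangle, $z$ has Lipschitz constant $L$, and $u_0\in W^{2,q}(\Omega)$, then Theorem 6.2 gives, for every $\alpha>0$,

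$$\limsup_{\nu\to\infty}\|u_\nu-u^*\|_{W^{1,\infty}(\Omega)}^{1/\nu}\le\frac{L^2}{L^2+\beta^2}.\tag{1.4}$$

The main new ingredient is a second Lyapunov functional. Let $N_\nu$ be the unit normal to the graph of $u_\nu/\beta$. If the terms $u_{\nu+1}$ and $z$ are dropped from (1.2) and the gradients are periodic, then

$$\int|\nabla\log s_{\nu+1}|^2+\int|\nabla N_{\nu+1}|^2\le\int|\nabla\log s_\nu|^2.\tag{1.5}$$

Unlike $f$, this functional is scale invariant, so it detects spikes of any width.

Several classical ideas also enter. Formula (1.5) uses the divergence structure of $\det D^2u$, as do the Miranda–Talenti inequality and weighted estimates for stationary planar equations such as [13]. Our excess decay lemma follows the blow-up method of partial regularity theory (see [3] for linear growth). We iterate it only down to a cutoff scale, as Avellaneda and Lin [4] do in homogenization. We also adapt an isoperimetric argument of Morrey [16] and a level set argument of Talenti [18].

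In Section 2 we set up the iteration and check that it converges in energy. In Section 3 we control $u_\nu$ down to a scale that is exponentially small in $\nu$. Section 4 treats all finer scales by localizing (1.5). We prove (1.3) in Section 5, and rates of convergence are examined in Section 6.

## 2. Mathematical preliminaries.

We assume throughout that

(**A.1**) $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, $z\in L^\infty(\Omega)$, and $\alpha,\beta>0$;

(**A.2**) $u_0\in W^{1,1}(\Omega)\cap W^{2,q}_{\rm loc}(\Omega)$ for some $q\in(2,\infty)$.

Dividing $u$, $z$, and $\alpha$ by $\beta$ reduces everything to the case $\beta=1$. We take $\beta=1$ except in the statements of Sections 5 and 6. Matrices carry the Frobenius norm, and $B_r$ is an open disc of radius $r$. For $\xi,a\in\mathbb R^2$ put

$$\langle\xi\rangle=\sqrt{1+|\xi|^2},\qquad X(\xi)=(\xi,1)\in\mathbb R^3,\qquad N(\xi)=X(\xi)/\langle\xi\rangle,$$

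$$V(\xi)=\min(|\xi|,|\xi|^2),\qquad b(\xi,a)=\langle\xi\rangle-N(a)\cdot X(\xi).$$

Note that $V(\xi+\xi')\le4V(\xi)+4V(\xi')$. The function $b(\cdot,a)$ is the first order Taylor remainder at $a$ of $\langle\cdot\rangle$, which is 1-Lipschitz and has a positive definite Hessian bounded by the identity. Hence

$$c_\Lambda V(\xi-a)\le b(\xi,a)\le2V(\xi-a)\qquad\text{for }|a|\le\Lambda.\tag{2.1}$$

For $u\in BV(\Omega)\subset L^2(\Omega)$, let $\langle Du\rangle$ be the total variation of the vector measure $(Du,dx)$, so that $J(u)=\langle Du\rangle(\Omega)$. The functional $f$ has a unique minimizer $u^*$ [1]. Every $u\in BV(\Omega)$ is the $L^2$ limit of functions $v_k\in C^\infty(\overline\Omega)$ with $J(v_k)\to J(u)$ (see [8]).

Given $u_\nu\in W^{1,1}(\Omega)$, let $s_\nu=\langle\nabla u_\nu\rangle$, $\rho_\nu=\log s_\nu$, and $N_\nu=N(\nabla u_\nu)$. Since $s_\nu\in L^1$, the functions $v\in W^{1,1}(\Omega)$ with $\int(v^2+|\nabla v|^2/s_\nu)<\infty$ form a Hilbert space $\mathcal H_\nu$. It contains $u_\nu$. We define $u_{\nu+1}$ as the minimizer over $\mathcal H_\nu$ of

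$$Q_\nu(v)=\tfrac12\|v-z\|_{L^2}^2+\frac\alpha2\int_\Omega\Big(\frac{\langle\nabla v\rangle^2}{s_\nu}+s_\nu\Big)=f(v)+\frac\alpha2\int_\Omega\frac{(\langle\nabla v\rangle-s_\nu)^2}{s_\nu}.\tag{2.2}$$

Its Euler–Lagrange equation is the weak form of (1.2), with test functions in $\mathcal H_\nu$.

Our local estimates use only the following property. A finite or infinite sequence of functions $u_\nu\in W^{2,q}_{\rm loc}(U)$ is a *lagged sequence* in the open set $U$, with bound $G$, if

$$\nabla\cdot(\nabla u_{\nu+1}/s_\nu)=g_{\nu+1},\qquad|g_{\nu+1}|\le G\quad\text{in }U.\tag{2.3}$$

Such functions are $C^1$, and the equation can be written as

$$\Delta u_{\nu+1}=\nabla\rho_\nu\cdot\nabla u_{\nu+1}+s_\nu g_{\nu+1}.\tag{2.4}$$

**LEMMA 2.1.** *The iterates form a lagged sequence in $\Omega$ with $G=2\|z\|_{L^\infty}/\alpha$.*

*Proof.* Truncation at $\pm\|z\|_{L^\infty}$ does not increase $Q_\nu$. Hence $g_{\nu+1}=(u_{\nu+1}-z)/\alpha$ is bounded by $G$. Suppose $s_\nu\in W^{1,q}_{\rm loc}$. Then $s_\nu$ is locally Hölder continuous, so $u_{\nu+1}\in C^1$ by Schauder theory [11, §8.11]. The right side of (2.4) is then in $L^q_{\rm loc}$. Thus $u_{\nu+1}\in W^{2,q}_{\rm loc}$ and $s_{\nu+1}\in W^{1,q}_{\rm loc}$. □

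**LEMMA 2.2.** *We have $u_\nu\to u^*$ in $L^2(\Omega)$, and $s_\nu\,dx\to\langle Du^*\rangle$ weakly as measures.*

*Proof.* Let $d_\nu=\int(s_{\nu+1}-s_\nu)^2/s_\nu$. Since $Q_\nu(u_{\nu+1})\le Q_\nu(u_\nu)$, we have $f(u_{\nu+1})+\alpha d_\nu/2\le f(u_\nu)$. Therefore $d_\nu\to0$ and

$$\|s_{\nu+1}-s_\nu\|_{L^1}\le(d_\nu J(u_\nu))^{1/2}\to0.$$

Let $v\in C^\infty(\overline\Omega)$. Testing (1.2) with $u_{\nu+1}-v$ gives

$$\tfrac12\|u_{\nu+1}-z\|_{L^2}^2+\alpha\int\frac{s_{\nu+1}^2}{s_\nu}\le\tfrac12\|v-z\|_{L^2}^2+\alpha\int\frac{s_{\nu+1}}{s_\nu}\langle\nabla v\rangle.$$

Now $s_{\nu+1}^2/s_\nu\ge2s_{\nu+1}-s_\nu$ and $s_{\nu+1}/s_\nu\le1+|s_{\nu+1}-s_\nu|$. Hence $\lim f(u_\nu)\le f(v)$, and by density $f(u_\nu)\to f(u^*)$. Strong convexity yields convergence in $L^2$, and then $J(u_\nu)\to J(u^*)$. Since $\langle Du\rangle(U)$ is lower semicontinuous in $u$ for each open $U$, convergence of the total masses implies weak convergence of the measures [2, Proposition 1.80]. □

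## 3. Fixed point iteration: coarse scales.

Fix $\Lambda\ge1$. In this section constants depend only on $\Lambda$, and discs are centered at the origin. We measure flatness by the excess

$$E(u,r,a)=r^{-2}\int_{B_r}V(\nabla u-a).$$

We begin with a Caccioppoli inequality linking two consecutive iterates. It must allow different slopes at the two steps, because any sequence of affine functions is a lagged sequence.

**LEMMA 3.1.** *There are $\delta_0>0$, $\kappa<1$, and $C$ with the following property. Let $u,w$ be consecutive terms of a lagged sequence in $B_r$. Let $\ell,\ell'$ be affine, with gradients $a,a'$ satisfying $|a|,|a'|\le\Lambda+1$ and $|a-a'|\le\delta_0$. If $\eta\in C_c^\infty(B_r)$, $0\le\eta\le1$, and $|\nabla\eta|\le4/r$, then*

$$\int\eta^2b(\nabla w,a')\le\kappa\int\eta^2b(\nabla u,a)+\frac C{r^2}\int_{B_r}\big(|u-\ell|^2+|w-\ell'|^2\big)+CG^2r^4.\tag{3.1}$$

*Proof.* Write $s=\langle\nabla u\rangle$, $\sigma=\langle a\rangle$, $\sigma'=\langle a'\rangle$, $b=b(\nabla u,a)$, and

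$$T=X(\nabla u)-sN(a),\qquad Y=(\nabla u-a,0)=T+(s-\sigma)N(a).$$

Then $|T|^2=2sb$ and $T\cdot N(a)=-b$, so $T\cdot Y=(s+\sigma)b\ge|T|^2/2$. The third component of $T$ is $1-s/\sigma$. Hence $|1-s/\sigma|\le|T|$ and $|Y|\le2\sigma|T|$. With $t=1/(8+8(\Lambda+1)^2)$ it follows that

$$|T-tY|^2\le(1-t+4\sigma^2t^2)|T|^2\le(1-t/2)|T|^2.$$

Set $Z=X(\nabla w)-(s/\sigma)X(a')$ and $h=(w-\ell')-(1-t)(u-\ell)$. Direct substitution gives

$$Z-(\nabla h,0)=T-tY+(1-s/\sigma)(a'-a,0).$$

Thus $|Z-(\nabla h,0)|\le\kappa_0|T|$, where $\kappa_0=(1-t/2)^{1/2}+\delta_0$.

The field $Z/s$ differs from $X(\nabla w)/s$ by a constant. Testing (2.3) with $\eta^2h$ therefore gives

$$\int\eta^2\frac{|Z|^2}s=\int\eta^2\frac{Z\cdot(Z-(\nabla h,0))}s-2\int\eta h\frac{Z\cdot(\nabla\eta,0)}s-\int g\eta^2h.$$

By Young's inequality and $s\ge1$,

$$(1-\delta_0)\int\eta^2\frac{|Z|^2}{2s}\le\kappa_0^2\int\eta^2b+\frac C{\delta_0r^2}\int_{B_r}h^2+CG^2r^4.$$

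Finally, $|X(\xi)-cN(a')|^2\ge2c\,b(\xi,a')$ for every $c>0$. Taking $c=s\sigma'/\sigma$ gives $|Z|^2/(2s)\ge(1-\delta_0)b(\nabla w,a')$. Choose $\delta_0$ so small that $\kappa=\kappa_0^2/(1-\delta_0)^2<1$. □

The next lemma says that flatness during $m$ steps produces better flatness on a smaller disc.

**LEMMA 3.2.** *There are $\theta\in(0,1/8]$, $C_1\ge1$, $m\in\mathbb N$, and $\delta\in(0,1)$ with the following property. Let $u_{n-m},\dots,u_n$ be a lagged sequence in $B_r$, let $0<\varepsilon\le\delta$, and let $rG\le\delta\varepsilon$. Suppose that*

$$|a_\nu|\le\Lambda,\qquad|a_\nu-a_n|\le\delta,\qquad E(u_\nu,r,a_\nu)\le\varepsilon^2\qquad(n-m\le\nu\le n).$$

*Then $E(u_n,\theta r,a')\le\varepsilon^2/4$ for some $a'$ with $|a'-a_n|\le C_1\varepsilon$.*

*Proof. Step 1: the linearized iteration.* Let $|a|\le\Lambda$ and $p=a/\langle a\rangle$. Suppose that functions $v_\nu$, defined for all $\nu\le0$, have mean zero on $B_1$ and satisfy

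$$\Delta v_{\nu+1}=(p\cdot\nabla)^2v_\nu\ \text{ in }B_1,\qquad\|\nabla v_\nu\|_{L^2(B_1)}\le1.\tag{3.2}$$

If they are smooth and $\zeta$ is a cutoff function, then

$$\|D^2(\zeta v_{\nu+1})\|_{L^2}=\|\Delta(\zeta v_{\nu+1})\|_{L^2}\le|p|^2\|D^2(\zeta v_\nu)\|_{L^2}+C_\zeta\sup_i\|v_i\|_{H^1(\operatorname{supp}\zeta)}.$$

Apply this to mollifications of the $v_\nu$. For these the supremum of the left side over $\nu$ is finite, and it can be absorbed because $|p|\le\Lambda/\sqrt{1+\Lambda^2}<1$. This gives interior $H^2$ bounds uniform in $\nu$. Repeating the argument for derivatives, we obtain $C_1\ge1$ with

$$|\nabla v_\nu|+|D^2v_\nu|\le C_1\quad\text{on }B_{1/2}.\tag{3.3}$$

*Step 2: blow-up.* The number $\theta=\theta(\Lambda)$ is chosen in Step 3. Replacing $u$ by $u(r\,\cdot)/r$, we may take $r=1$, and we may take $n=0$. Suppose that for each $k\ge2$ the assertion fails with $m=k$ and $\delta=1/k$, for some $u_\nu^k,a_\nu^k,\varepsilon_k,G_k$. Put

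$$v_\nu^k=(u_\nu^k-\ell_\nu^k)/\varepsilon_k,$$

where $\ell^k_\nu$ is affine with gradient $a_\nu^k$ and $v_\nu^k$ has mean zero.

Splitting $B_1$ according to whether $|\nabla u_\nu^k-a_\nu^k|\le1$, we write $\nabla v_\nu^k$ as a term of $L^2$ norm at most $1$ plus a term of $L^1$ norm at most $\varepsilon_k$. Along a diagonal subsequence, for every $\nu\le0$, we then have $a_\nu^k\to a$, $v_\nu^k\to v_\nu$ in $L^1$, and $\nabla v_\nu^k\rightharpoonup\nabla v_\nu$ in $L^1$. Here $a$ is independent of $\nu$, and $\|\nabla v_\nu\|_{L^2}\le1$.

The convergence $v_\nu^k\to v_\nu$ holds also in $L^2$. Indeed, $|\{|v_\nu^k|>t\}|\le C/t$, so for large $t$ the planar Sobolev–Poincaré inequality gives

$$\|(|v_\nu^k|-t)_+\|_{L^2}\le C\int_{\{|v_\nu^k|>t\}}|\nabla v_\nu^k|\le C(t^{-1/2}+\varepsilon_k).$$

The truncations at height $t$ converge in $L^2$, and the claim follows.

Next, the function $1/\langle\cdot\rangle$ has bounded first and second derivatives, so

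$$\big|\langle\xi\rangle^{-1}-\langle a\rangle^{-1}+\langle a\rangle^{-3}a\cdot(\xi-a)\big|\le CV(\xi-a)\qquad\text{for all }\xi,a.$$

It follows that the field

$$\frac1{\varepsilon_k}\Big(\frac{\nabla u^k_{\nu+1}}{s^k_\nu}-\frac{a^k_{\nu+1}}{\langle a^k_\nu\rangle}\Big)=\frac{\nabla v^k_{\nu+1}}{s_\nu^k}+\frac{a^k_{\nu+1}}{\varepsilon_k}\Big(\frac1{s_\nu^k}-\frac1{\langle a_\nu^k\rangle}\Big)$$

converges in distributions to $(\nabla v_{\nu+1}-(p\cdot\nabla v_\nu)p)/\langle a\rangle$. For the first term we use the splitting above, together with the fact that $1/s_\nu^k\le1$ converges to $1/\langle a\rangle$ in $L^2$. The divergence of the field is bounded by $G_k/\varepsilon_k\le1/k$. Hence (3.2) holds, and so does (3.3).

*Step 3: return to the excess.* Let $\tilde\ell_\nu^k=\ell_\nu^k+\varepsilon_k(v_\nu(0)+\nabla v_\nu(0)\cdot x)$, with gradient $\tilde a_\nu^k$. Then $|\tilde a_\nu^k-a_\nu^k|\le C_1\varepsilon_k$. Consequently $E(u^k_\nu,1,\tilde a^k_\nu)\le C\varepsilon_k^2$, and by (3.3)

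$$\lim_k\varepsilon_k^{-2}\int_{B_{2\theta}}|u_\nu^k-\tilde\ell_\nu^k|^2\le C\theta^6.$$

Fix $M\in\mathbb N$. For large $k$, apply (3.1) in $B_{2\theta}$, with $\eta=1$ on $B_\theta$, to the $M$ steps from $-M$ to $0$. Using (2.1) we find

$$\limsup_k\varepsilon_k^{-2}E(u_0^k,\theta,\tilde a_0^k)\le C\theta^{-2}\kappa^M+C_2\theta^2,$$

where $C_2$ depends only on $\Lambda$. Choose $\theta\le1/8$ with $C_2\theta^2<1/4$. Letting $M\to\infty$ gives a contradiction. □

Set $\varepsilon_0=\delta/(4C_1)$. Iterating the lemma gains one scale every $m$ steps.

**PROPOSITION 3.3.** *Let $u_0,u_1,\dots$ be a lagged sequence in $B_r$, and let $|a|\le\Lambda-1$. Suppose that $rG\le\varepsilon_0^2$ and $E(u_\nu,r,a)\le\varepsilon_0^2$ for all $\nu$. Put $r_i=\theta^ir$. Then for $\nu\ge im$ there are vectors $a_{\nu,i}$ with $|a_{\nu,i}|\le\Lambda$ and*

$$E(u_\nu,r_i,a_{\nu,i})\le4^{-i}\varepsilon_0^2,\qquad\int_{B_{r_i}}s_\nu\le Cr_i^2.\tag{3.4}$$

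*For $\nu>im$ one also has*

$$\operatorname{osc}_{B_{r_i/2}}u_\nu\le Cr_i.\tag{3.5}$$

*Proof.* We prove the first bound in (3.4) by induction on $i$, together with

$$|a_{\nu,i}-a|\le2C_1\varepsilon_0(1-2^{-i})\le\delta/2.$$

For $i=0$ take $a_{\nu,0}=a$. For $n\ge(i+1)m$, apply Lemma 3.2 in $B_{r_i}$ with $\varepsilon=2^{-i}\varepsilon_0$. This gives the inductive step. The second bound in (3.4) follows from the first.

For (3.5), write $w=u_\nu$ and $s=s_{\nu-1}$. By (3.4) there is a disc $B$, with radius between $r_i/2$ and $r_i$, such that $\operatorname{osc}_{\partial B}w\le\int_{\partial B}|\nabla w|\le Cr_i$. Let

$$t_0=\max_{\partial B}w,\qquad A_t=B\cap\{w>t\},\qquad F(t)=\int_{A_t}s.$$

For $t'>t\ge t_0$ let $\varphi=\min((w-t)_+,t'-t)$ in $B$, extended by zero. Testing (2.3) with $\varphi$ gives $\int|\nabla\varphi|^2/s\le G(t'-t)|A_t|$. By the Sobolev and Cauchy–Schwarz inequalities,

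$$(t'-t)^2|A_{t'}|\le\|\varphi\|_{L^2}^2\le\|\nabla\varphi\|_{L^1}^2\le G(t'-t)|A_t|\,(F(t)-F(t')).$$

Letting $t'\downarrow t$ shows that $1\le-GF'(t)$ for almost every $t\in(t_0,\sup_Bw)$. Since $F$ is nonincreasing,

$$\sup_Bw-t_0\le GF(t_0)\le CGr_i^2\le Cr_i.$$

The infimum is treated in the same way. □

## 4. Fixed point iteration: fine scales.

Proposition 3.3 gives no information below the scale $\theta^{\nu/m}r$, where $u_\nu$ may be far from flat. There we use an inequality that requires no smallness.

For $w\in W^{2,q}_{\rm loc}$ write $S=\langle\nabla w\rangle$, $\rho=\log S$, $N=N(\nabla w)$, and

$$e=|D^2w|^2/S^2,\qquad j=\det D^2w/S^2.$$

Differentiating $X(\nabla w)=SN$ and using $|N|=1$ gives

$$e=|\nabla\rho|^2+|\nabla N|^2.\tag{4.1}$$

In two dimensions $(\Delta w)^2=|D^2w|^2+2\det D^2w$. Divide (2.4) by $s_{\nu+1}\ge\max(1,|\nabla u_{\nu+1}|)$ and square. With subscripts referring to the iterates, we obtain

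$$|\nabla\rho_{\nu+1}|^2+|\nabla N_{\nu+1}|^2+2j_{\nu+1}\le\big(|\nabla\rho_\nu|+Gs_\nu\big)^2.\tag{4.2}$$

The term $j$ is a divergence. Let $\psi$ be the polar angle in the $\xi$-plane. The one-form

$$\omega=\log\langle\xi\rangle\,d\psi=\frac{\log\langle\xi\rangle}{|\xi|^2}(\xi_1d\xi_2-\xi_2d\xi_1)$$

is smooth on all of $\mathbb R^2$, and $d\omega=\langle\xi\rangle^{-2}d\xi_1\wedge d\xi_2$. So $j\,dx$ is the pullback of $d\omega$ under $\xi=\nabla w$. Stokes' theorem applies by mollification, since $\nabla w$ is continuous and lies in $H^1_{\rm loc}$. In particular, (4.2) implies (1.5).

To localize, we need to integrate $j$ against weights. It is essential that the last term in (4.4) below is *quadratic* in the exponent $\tau$.

**LEMMA 4.1.** *Let $w\in W^{2,q}_{\rm loc}(U)$.*

(a) *If $\eta\in C_c^\infty(U)$ and $|a|\le\Lambda$, then*

$$\Big|\int\eta^2j\Big|\le\frac18\int\eta^2|\nabla N|^2+C_\Lambda\int|\nabla\eta|^2V(\nabla w-a).\tag{4.3}$$

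(b) *Let $\overline{B_R}\subset U$ and $\int_{B_R}e\le H$. If $0<\tau\le1-2/q$ and $P=(R/|x|)^\tau$, then, with an absolute constant $C$,*

$$\Big|\int_{B_R}(P-1)j\Big|\le\frac18\int_{B_R}P|\nabla N|^2+C(1+H)^2\tau^2\int_{B_R}Pe.\tag{4.4}$$

*Proof.* In polar coordinates, $|dN|^2=\langle\xi\rangle^{-4}(d|\xi|)^2+|\xi|^2\langle\xi\rangle^{-2}(d\psi)^2$. Hence

$$|d\xi|\le\langle\xi\rangle^2|dN|,\qquad\text{and}\qquad|d\psi|\le\sqrt2\,|dN|\ \text{ where }|\xi|\ge1.\tag{4.5}$$

(a) Let $\chi$ be a cutoff function equal to $1$ for $|\xi|\le\Lambda+1$ and to $0$ for $|\xi|\ge\Lambda+2$. Put

$$\omega_a=\omega-d\big(\chi(\xi)\,\omega(a)\cdot(\xi-a)\big).$$

Then $d\omega_a=d\omega$, and $\omega_a$ vanishes at $a$. By (4.5), on every tangent vector,

$$|\omega_a|\le C_\Lambda V(\xi-a)^{1/2}|dN|.$$

For $|\xi|\le\Lambda+2$ this holds because the coefficients of $\omega_a$ are $O(|\xi-a|)$. For larger $|\xi|$ it holds because $\log\langle\xi\rangle\le C_\Lambda|\xi-a|^{1/2}$. Integration by parts now bounds the left side of (4.3) by $C_\Lambda\int|\eta||\nabla\eta|V(\nabla w-a)^{1/2}|\nabla N|$. Apply Young's inequality.

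(b) The integrals are finite by Hölder's inequality. For almost every $t<R$,

$$A(t):=\int_{B_t}j=\int_{\partial B_t}(\nabla w)^*\omega.$$

Let $\Gamma=\int_{\partial B_t}|\nabla N|$ and $\Gamma'=\int_{\partial B_t}|\nabla\rho|$. We claim that

$$|A(t)|\le C(1+H)\,\Gamma(\Gamma+\Gamma').\tag{4.6}$$

There are three cases.

- Suppose $\Gamma\ge1/10$. Then (4.6) follows from $|A(t)|\le H/2$.
- Suppose $\Gamma<1/10$ and $|\nabla w|\le1$ at some point of $\partial B_t$. Then the third component of $N$ exceeds $1/2$ on $\partial B_t$. The closed curve $\nabla w(\partial B_t)$ therefore lies in $\{\langle\xi\rangle\le2\}$ and has length at most $4\Gamma$. Subtracting a constant form from $\omega$ gives $|A(t)|\le C\Gamma^2$.
- Suppose $\Gamma<1/10$ and $|\nabla w|>1$ on $\partial B_t$. By (4.5) the variation of $\psi$ along the curve is at most $\sqrt2\,\Gamma<2\pi$, so $\oint d\psi=0$. Subtracting a constant from $\rho$ in $A(t)=\oint\rho\,d\psi$ gives $|A(t)|\le\sqrt2\,\Gamma\Gamma'$.

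This proves (4.6). By the Cauchy–Schwarz inequality and (4.1),

$$|A(t)|\le C(1+H)\,t\Big(\int_{\partial B_t}|\nabla N|^2\Big)^{1/2}\Big(\int_{\partial B_t}e\Big)^{1/2}.$$

Insert this into $\int_{B_R}(P-1)j=\tau\int_0^R(R/t)^\tau A(t)\,dt/t$ and apply Young's inequality. □

We can now prove the basic regularity result. Its smallness assumption is of $L^1$ type only. The iterates may start with arbitrarily large spikes.

**THEOREM 4.2.** *Let $u_0,u_1,\dots$ be a lagged sequence in $B_{2r}(y)\subset\mathbb R^2$, and let $|a|\le\Lambda-1$. Suppose that*

$$rG\le\varepsilon_0^2,\qquad r^{-2}\int_{B_{2r}(y)}V(\nabla u_\nu-a)\le\varepsilon_0^2\quad\text{for all }\nu.\tag{4.7}$$

*Then for some $\gamma>0$ the sequence $\nabla u_\nu$ is bounded in $C^\gamma(B_{r/8}(y))$.*

*Proof.* Take any $x_0\in B_{r/2}(y)$ as the origin. Proposition 3.3 applies in $B_r$, and $Gr_i\le2^{-i}$. Divide the indices $\nu\ge1$ into blocks $I_i=\{im+1,\dots,(i+1)m\}$. For a weight $W\ge0$ put

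$$\Phi_\nu(W)=\Big(\int W\big(|\nabla\rho_\nu|^2+\tfrac12|\nabla N_\nu|^2\big)\Big)^{1/2}.$$

By (4.1), $\int We_\nu\le2\Phi_\nu(W)^2$.

*Step 1: bounded energy on shrinking discs.* Choose cutoff functions $0\le\eta_i\le1$, equal to $1$ on $B_{r_i/4}$ and supported in $B_{r_i/2}$, with $|\nabla\eta_i|\le8/r_i$. Let $\nu\in I_i$. Multiply (4.2) by $\eta_i^2$, integrate, and use (4.3) and (3.4). This gives

$$\Phi_{\nu+1}(\eta_i^2)\le\Phi_\nu(\eta_i^2)+G\|\eta_is_\nu\|_{L^2}+C2^{-i}.\tag{4.8}$$

To estimate the middle term, integrate by parts and use (3.5) and $|\Delta u_\nu|\le s_\nu\sqrt{2e_\nu}$:

$$\begin{aligned}\int\eta_i^2|\nabla u_\nu|^2&=-\int(u_\nu-u_\nu(0))\big(\eta_i^2\Delta u_\nu+2\eta_i\nabla\eta_i\cdot\nabla u_\nu\big)\\&\le Cr_i\|\eta_is_\nu\|_{L^2}\big(\Phi_\nu(\eta_i^2)+1\big).\end{aligned}$$

Since $s_\nu^2=1+|\nabla u_\nu|^2$, we get $\|\eta_is_\nu\|_{L^2}\le Cr_i(1+\Phi_\nu(\eta_i^2))$. Then (4.8) becomes

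$$1+\Phi_{\nu+1}(\eta_i^2)\le(1+C2^{-i})\big(1+\Phi_\nu(\eta_i^2)\big),\qquad\nu\in I_i.$$

We have $\eta_{i+1}\le\eta_i$, and the product $\prod_i(1+C2^{-i})^m$ converges. Hence there is $H<\infty$ with

$$\int_{B_{r_i/4}}(e_\nu+e_{\nu+1})\le H\qquad\text{for all }i\text{ and all }\nu\in I_i.\tag{4.9}$$

The number $H$ depends only on $\Lambda$ and $\|D^2u_1\|_{L^2(B_r(y))}$. From now on constants may depend on $\Lambda$, $r$, $q$, and $\|D^2u_1\|_{L^q(B_r(y))}$, but not on $\nu$, $i$, or $x_0$.

By (3.4), the mean of $\rho_\nu$ on $B_{r_i/4}$ is bounded. By (4.9), so is its Dirichlet integral there. Trudinger's exponential inequality [11, §7.8] therefore gives

$$\int_{B_{r_i/4}}s_\nu^4\le Cr_i^2,\qquad\nu\in I_i.\tag{4.10}$$

*Step 2: decay of a weighted energy.* Let $R_i=r_i/8$ and $0<\tau\le\min(1/2,1-2/q)$. Define

$$W_i(x)=\eta_i(2x)^2+\big((R_i/|x|)^\tau-1\big)_+.$$

This weight equals $(R_i/|x|)^\tau$ on $B_{R_i}$, is at most $1$ elsewhere, and vanishes outside $B_{2R_i}$. Consequently

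$$W_{i+1}\le(2\theta)^\tau W_i.\tag{4.11}$$

Also $\int W_i^2\le Cr_i^2$, so (4.10) gives $\int W_is_\nu^2\le Cr_i^2$ for $\nu\in I_i$.

Multiply (4.2) by $W_i$ and integrate. Apply (4.3) and (3.4) to the first part of the weight, and (4.4) and (4.9) to the second. The terms in $|\nabla N_{\nu+1}|^2$ that arise total at most $\frac12\int W_i|\nabla N_{\nu+1}|^2$. Hence

$$(1-C\tau^2)\,\Phi_{\nu+1}(W_i)^2\le\big(\Phi_\nu(W_i)+C2^{-i}\big)^2+C4^{-i},$$

with $C$ independent of $\tau$. For small $\tau$ this yields

$$\Phi_{\nu+1}(W_i)\le(1+C_3\tau^2)\,\Phi_\nu(W_i)+C2^{-i},\qquad\nu\in I_i.$$

We now pass through a whole block and then change the weight using (4.11). Up to an additive term $C2^{-i}$, this multiplies $\Phi$ by at most

$$(1+C_3\tau^2)^m(2\theta)^{\tau/2}.$$

The logarithm of the first factor is $O(\tau^2)$, while that of the second is a negative multiple of $\tau$. So we can fix $\tau>0$ for which the product is less than $1$. There is then $\lambda\in(1/2,1)$ with $\Phi_\nu(W_i)\le C\lambda^i$ for $\nu\in I_i$. In particular,

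$$\int_{B_t}e_\nu\le C(t/R_i)^\tau\lambda^{2i},\qquad0<t\le R_i,\quad\nu\in I_i.\tag{4.12}$$

*Step 3: pointwise bounds.* By (4.12) and the Poincaré inequality, the means of $\rho_\nu$ over $B_t$ and $B_{t/2}$ differ by at most $C(t/R_i)^{\tau/2}$. The mean over $B_{R_i}$ is bounded by (3.4). Summing over dyadic $t$ gives $\rho_\nu(x_0)\le C$. Since $x_0$ was arbitrary, $s_\nu\le C$ on $B_{r/2}(y)$ for all $\nu\ge1$.

Now let $x_0\in B_{r/4}(y)$ and $\nu\in I_i$. Choose $\gamma\in(0,\tau/2]$ with $\theta^\gamma\ge\lambda$. We claim that

$$\min_{c\in\mathbb R^2}\ t^{-2}\int_{B_t(x_0)}|\nabla u_\nu-c|\le C(t/r)^\gamma,\qquad0<t\le r.$$

For $t\le R_i$ this follows from (4.12) and the Poincaré inequality, since now $|D^2u_\nu|^2\le Ce_\nu$. For $t>R_i$, take the largest $k\le i$ with $r_k\ge t$. Then $t\ge\theta r_k$. By (3.4) and $|\xi|\le V(\xi)+V(\xi)^{1/2}$, the left side is at most $C2^{-k}\le C\theta^{\gamma k}$, which proves the claim. Campanato's characterization of Hölder continuity completes the proof. □

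## 5. Global convergence.

We return to the iteration (1.2). Its iterates need not be close to $u^*$ at first, but Lemma 2.2 shows that they eventually satisfy (4.7) around any point off the edge set.

**THEOREM 5.1.** *Let (A.1)–(A.2) hold. The edge set $\Sigma$ is closed in $\Omega$ and has measure zero. Moreover:*

(i) *On each compact subset of $\Omega\setminus\Sigma$, the iterates are bounded in $C^{1,\gamma}$ for some $\gamma>0$, and $u_\nu\to u^*$ and $\nabla u_\nu\to\nabla u^*$ uniformly.*

(ii) *If an open disc $B\subset\Omega$ meets $\Sigma$, then $\|\nabla u_\nu\|_{L^\infty(B)}\to\infty$.*

*Proof.* Let $\Omega_0$ be the set of points $y\in\Omega$ for which there is $a\in\mathbb R^2$ with

$$r^{-2}\,|Du^*-a\,dx|(B_r(y))\to0\qquad\text{as }r\to0.$$

By the differentiation theorem for measures, $\Omega_0$ has full measure.

Let $y\in\Omega_0$ and $\Lambda=|a|+1$. By Lemma 2.2, the measures $b(\nabla u_\nu,a)\,dx$ converge weakly to

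$$\langle Du^*\rangle-N(a)\cdot(Du^*,dx)\le2\,|Du^*-a\,dx|.$$

Hence, by (2.1),

$$\limsup_{\nu\to\infty}\ r^{-2}\int_{B_{2r}(y)}V(\nabla u_\nu-a)\le C_\Lambda r^{-2}\,|Du^*-a\,dx|(B_{3r}(y)).$$

For small $r$, condition (4.7) therefore holds from some index on. By Lemma 2.1 and Theorem 4.2, applied to this tail of the sequence, the gradients are bounded in $C^\gamma$ near $y$. The finitely many earlier iterates lie in $C^{1,1-2/q}_{\rm loc}$. Since $u_\nu\to u^*$ in $L^2$, the Arzelà–Ascoli theorem gives convergence in $C^1$ near $y$. In particular, $y\notin\Sigma$.

Conversely, suppose that $u^*$ is Lipschitz near $y$. There it solves

$$\nabla\cdot(\nabla u^*/\langle\nabla u^*\rangle)=(u^*-z)/\alpha,$$

a uniformly elliptic equation with bounded right side. Difference quotients give $u^*\in H^2_{\rm loc}$ near $y$. The De Giorgi–Nash theorem [11, Theorem 8.24], applied to the derivatives, shows that $\nabla u^*$ is continuous there. Thus $y\in\Omega_0$.

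We have shown that $\Omega_0=\Omega\setminus\Sigma$, and (i) follows by a finite covering. For (ii), if a subsequence had bounded gradients on $B$, its limit $u^*$ would be Lipschitz on $B$. Then $B$ would not meet $\Sigma$. □

*Remark 1.* Theorem 4.2 uses nothing about the forcing except its bound. As a result, Theorem 5.1 also holds for deblurring, where $u-z$ in (1.1) is replaced by $Ku-z$. It suffices that $K$ be bounded and injective on $L^2$ and that $K^*$ map $L^2$ boundedly into $L^\infty$. Indeed, $Q_\nu$ is coercive by the Sobolev–Poincaré inequality. Energy descent bounds $g_\nu=K^*(Ku_\nu-z)/\alpha$ in $L^\infty$. The proof of Lemma 2.2 again gives $f(u_\nu)\to f(u^*)$. Compactness and lower semicontinuity then give $u_\nu\to u^*$ in $L^1$ and $J(u_\nu)\to J(u^*)$, which is all that the proof above needs.

## 6. Local convergence results.

With Theorem 5.1 in hand, the iteration can be linearized about $u^*$ away from the edges. For a set $U$ on which $u^*$ is Lipschitz, define

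$$\mu(U)=\sup_U\frac{|\nabla u^*|^2}{|\nabla u^*|^2+\beta^2}<1.$$

We first show that the pointwise error in the gradient is controlled by the $L^1$ error in the function. In particular, any algebraic rate in $L^1$ holds locally in $W^{1,\infty}$ with no loss.

**THEOREM 6.1.** *Let (A.1)–(A.2) hold. Let $B\Subset B'\Subset\Omega\setminus\Sigma$ be discs, and let $\mu(B')<\lambda<1$. There is $C$, independent of $\nu$, such that*

$$\|u_\nu-u^*\|_{W^{1,\infty}(B)}\le C\Big(\lambda^\nu+\sum_{i=0}^\nu\lambda^{\nu-i}\|u_i-u^*\|_{L^1(B')}\Big).\tag{6.1}$$

*Proof.* Fix $\mu'\in(\mu(B'),\lambda)$. For compactly supported $\varphi$ we have $\|D^2\varphi\|_{L^p}\le c_p\|\Delta\varphi\|_{L^p}$, where $c_2=1$. By interpolation we may take $c_p\to1$ as $p\downarrow2$. Choose $p\in(2,q]$ with $c_p\mu'<\lambda$.

Off $\Sigma$, the function $u^*$ solves a nondivergence equation with continuous coefficients and locally bounded right side. Hence $u^*\in W^{2,p}(B')$ [11, Lemma 9.16].

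Let $v_\nu=u_\nu-u^*$. Subtract from (2.4) the corresponding equation for $u^*$, noting that $\nabla\rho_\nu=D^2u_\nu\nabla u_\nu/s_\nu^2$. By Theorem 5.1, for large $\nu$ we have on $B'$

$$|\Delta v_{\nu+1}|\le\mu'|D^2v_\nu|+C(1+|D^2u^*|)\big(|\nabla v_\nu|+|\nabla v_{\nu+1}|+|v_{\nu+1}|\big).$$

Write $B'=B_r(y)$ and $d(x)=(1-|x-y|^2/r^2)_+$. Let $l=p/(p-2)$ and $k=3l+1$, and put

$$Y_\nu=\|d^kD^2v_\nu\|_{L^p},\qquad M_\nu=\sup\big(d^{k-1}|\nabla v_\nu|+d^{k-2}|v_\nu|\big).$$

Taking $\varphi=d^kv_{\nu+1}$ gives

$$Y_{\nu+1}\le c_p\mu'Y_\nu+C(M_\nu+M_{\nu+1}).\tag{6.2}$$

For $x\in B'$ and small $\varepsilon>0$, let $t=\varepsilon d(x)^l\le d(x)$. On $B_t(x)$ the function $d$ is comparable to $d(x)$. The scaled Sobolev inequality reads

$$t|\nabla v_\nu(x)|+|v_\nu(x)|\le C\big(t^{2-2/p}\|D^2v_\nu\|_{L^p(B_t(x))}+t^{-2}\|v_\nu\|_{L^1(B_t(x))}\big).$$

Multiplying by $d(x)^{k-1}/t$ yields

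$$M_\nu\le C\varepsilon^{1-2/p}Y_\nu+C\varepsilon^{-3}\|v_\nu\|_{L^1(B')}.\tag{6.3}$$

For $\varepsilon$ small enough and $\nu$ large, (6.2) and (6.3) give

$$Y_{\nu+1}\le\lambda Y_\nu+C\big(\|v_\nu\|_{L^1(B')}+\|v_{\nu+1}\|_{L^1(B')}\big).$$

Summing this recursion and using (6.3) once more proves (6.1). □

For Lipschitz data on a rectangle there are no edges, and we obtain a linear rate for every value of $\alpha$.

**THEOREM 6.2.** *Let $\Omega$ be a rectangle, let $z$ have Lipschitz constant $L$, and let $u_0\in W^{2,q}(\Omega)$ for some $q\in(2,\infty)$. Then for all $\alpha,\beta>0$ the minimizer is Lipschitz, and*

$$\limsup_{\nu\to\infty}\|u_\nu-u^*\|_{W^{1,\infty}(\Omega)}^{1/\nu}\le\mu(\Omega)\le\frac{L^2}{L^2+\beta^2}.\tag{6.4}$$

*Proof.* Extend $z$, $u^*$, and the $u_\nu$ to the plane by even reflections. On a block of copies of $\Omega$, each of the functionals $f$ and $Q_\nu$ is at least the sum of its values on the copies. Equality holds for reflected functions, which do not jump across the interfaces. Hence the extensions are the minimizer and the iterates for the $3\times3$ block $\Omega'\Supset\Omega$. For the same reason, $u^*$ minimizes $f$ on the torus formed from a $2\times2$ block.

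On the torus, minimizers depend monotonically on the data. This is the usual consequence of uniqueness and of $J(u\vee v)+J(u\wedge v)\le J(u)+J(v)$. Since $z(\cdot+h)\le z+L|h|$, we get $u^*(\cdot+h)\le u^*+L|h|$. Thus $|\nabla u^*|\le L$; compare [5]. This proves the second inequality in (6.4) and shows that the edge set in $\Omega'$ is empty.

The extension of $s_0$ lies in $W^{1,q}(\Omega')$. By the proof of Lemma 2.1, $u_1$ satisfies (A.2) on $\Omega'$. Theorem 5.1 now gives $u_\nu\to u^*$ in $C^1(\overline\Omega)$.

Let $v_\nu=u_\nu-u^*$, $s^*=\langle\nabla u^*\rangle$, and $\mu=\mu(\Omega)$. Subtract the equations for $u_{\nu+1}$ and $u^*$, and test with $v_{\nu+1}$:

$$\int_\Omega\Big(\frac{v_{\nu+1}^2}\alpha+\frac{|\nabla v_{\nu+1}|^2}{s_\nu}\Big)=\int_\Omega\frac{s_\nu-s^*}{s_\nu}\,\frac{\nabla u^*}{s^*}\cdot\nabla v_{\nu+1}.$$

Uniformly on $\Omega$ we have $|\nabla u^*|/s^*\le\sqrt\mu$, $|s_\nu-s^*|\le(\sqrt\mu+o(1))|\nabla v_\nu|$, and $s_\nu/s^*\to1$. In the norm defined by $\|v\|_*^2=\int_\Omega(v^2/\alpha+|\nabla v|^2/s^*)$, it follows that

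$$\|v_{\nu+1}\|_*\le(\mu+o(1))\|v_\nu\|_*.$$

Thus $\|v_\nu\|_{L^1(\Omega')}=O(\lambda^\nu)$ for every $\lambda\in(\mu,1)$. Cover $\overline\Omega$ by finitely many small discs and apply (6.1) in $\Omega'$. This gives $\|v_\nu\|_{W^{1,\infty}(\Omega)}=O(\nu\lambda^\nu)$. □

*Remark 2.* The factor $\mu(\Omega)$ in (6.4) is attained. Let $\beta=1$, and let $z=z(x_1)$ be Lipschitz and strictly increasing. Take $u_0=u_0(x_1)$ in $W^{2,q}$, with $u_0'>0$ and with $u_0''$ unbounded on every interval. The iterates then depend on $x_1$ alone. The fluxes $p_{\nu+1}=u_{\nu+1}'/s_\nu$ and $p^*=(u^*)'/s^*$ vanish at the endpoints and satisfy $\alpha p_\nu'=u_\nu-z$ and $\alpha(p^*)'=u^*-z$. Since $s_{\nu+1}^2=1+p_{\nu+1}^2s_\nu^2$, the differences $h_\nu=s_\nu^2-(s^*)^2$ obey

$$h_{\nu+1}=p_{\nu+1}^2h_\nu+\big(p_{\nu+1}^2-(p^*)^2\big)(s^*)^2.$$

Suppose that the error in $W^{1,\infty}$ were $O(\lambda^\nu)$ with $\lambda<\mu(\Omega)=\max(p^*)^2$. Then $h_\nu=O(\lambda^\nu)$ uniformly, and $p_\nu-p^*=O(\lambda^\nu)$ in $C^1$. There are $\lambda'>\lambda$, an index $n$, and an interval on which $p_\nu^2\ge\lambda'$ for all $\nu>n$. Solving the recursion backwards there gives

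$$h_n=-\sum_{\nu>n}\frac{(p_\nu^2-(p^*)^2)(s^*)^2}{p_{n+1}^2\cdots p_\nu^2}.$$

Since $(s^*)^2=1/(1-(p^*)^2)$ is $C^1$, the series converges in $C^1$. So $s_n$ is $C^1$ on that interval. No $p_\nu$ vanishes on an interval, because $z$ is nowhere constant. We may therefore pass to a subinterval on which $p_1,\dots,p_n$ have no zeros. There $s_0$ is $C^1$ as well, contrary to the choice of $u_0$.

*Remark 3.* These results concern the undiscretized iteration with fixed $\beta>0$, and they reach the boundary only for rectangles. The constants and the Hölder exponent may depend on the data and on the initial guess. The proof is specific to the plane: (4.2) uses the two-dimensional identity for $(\Delta w)^2$, and Theorem 4.2 uses the scale invariance of the Dirichlet integral. Whether (1.3) holds in three dimensions is not settled here.

## REFERENCES

[1] R. Acar and C. R. Vogel, *Analysis of bounded variation penalty methods for ill-posed problems*, Inverse Problems, vol. 10 (1994), pp. 1217–1229.

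[2] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press (2000).

[3] G. Anzellotti and M. Giaquinta, *Convex functionals and partial regularity*, Arch. Rational Mech. Anal., vol. 102 (1988), pp. 243–272.

[4] M. Avellaneda and F.-H. Lin, *Compactness methods in the theory of homogenization*, Comm. Pure Appl. Math., vol. 40 (1987), pp. 803–847.

[5] V. Caselles, A. Chambolle, and M. Novaga, *Regularity for solutions of the total variation denoising problem*, Rev. Mat. Iberoam., vol. 27 (2011), pp. 233–252.

[6] A. Chambolle and P.-L. Lions, *Image recovery via total variation minimization and related problems*, Numer. Math., vol. 76 (1997), pp. 167–188.

[7] T. F. Chan and P. Mulet, *On the convergence of the lagged diffusivity fixed point method in total variation image restoration*, SIAM J. Numer. Anal., vol. 36 (1999), pp. 354–367.

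[8] F. Demengel and R. Temam, *Convex functions of a measure and applications*, Indiana Univ. Math. J., vol. 33 (1984), pp. 673–709.

[9] L. Diening, M. Fornasier, R. Tomasi, and M. Wank, *A relaxed Kačanov iteration for the p-Poisson problem*, Numer. Math., vol. 145 (2020), pp. 1–34.

[10] D. C. Dobson and C. R. Vogel, *Convergence of an iterative method for total variation denoising*, SIAM J. Numer. Anal., vol. 34 (1997), pp. 1779–1791.

[11] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Second Edition, Springer-Verlag (1983).

[12] P. Heid and E. Süli, *On the convergence rate of the Kačanov scheme for shear-thinning fluids*, arXiv:2101.01398 (2021).

[13] H. Koch, Y. R.-Y. Zhang, and Y. Zhou, *An asymptotic sharp Sobolev regularity for planar infinity harmonic functions*, J. Math. Pures Appl., vol. 132 (2019), pp. 457–482.

[14] L. Koch, *Regularity for quasilinear vectorial elliptic systems through an iterative scheme with numerical applications*, arXiv:2104.09114 (2021).

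[15] A. Koshelev, *Regularity Problem for Quasilinear Elliptic and Parabolic Systems*, Lecture Notes in Math. 1614, Springer-Verlag (1995).

[16] C. B. Morrey, *On the solutions of quasi-linear elliptic partial differential equations*, Trans. Amer. Math. Soc., vol. 43 (1938), pp. 126–166.

[17] L. I. Rudin, S. Osher, and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Physica D, vol. 60 (1992), pp. 259–268.

[18] G. Talenti, *Elliptic equations and rearrangements*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), vol. 3 (1976), pp. 697–718.

[19] C. R. Vogel and M. E. Oman, *Iterative methods for total variation denoising*, SIAM J. Sci. Comput., vol. 17 (1996), pp. 227–238.

[20] *Geometric convergence of a frozen-diffusion iteration for forced graph mean curvature flow*, preprint, arXiv:2612.20302 (2026).
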